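# Every Non-Regular Language of Atomic Programs Makes PDL with Converse and Counting Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which languages of atomic programs can be added to Propositional Dynamic Logic with converse and counting, that is, to the description logic $\mathcal{ALCIN}_{\mathsf{reg}}$, without losing decidability. Let $L$ be any language over a finite set of role names. We prove that concept satisfiability for $\mathcal{ALCIN}_{\mathsf{reg}}$ extended with $L$, over unrestricted models, is decidable if and only if $L$ is regular. For every non-regular $L$ it is $\Sigma^1_1$-hard. The language is added alone and over its own letters, and no closure properties are assumed.

The same dichotomy holds without counting if $L$ is added together with its complement. It also holds for the entailment of unions of path queries that use $L$ and its complement, over $\mathcal{ALCI}_{\mathsf{reg}}$-TBoxes. Neither inverses nor the choice of counting or complement can be omitted: we exhibit a non-regular language for which either omission restores decidability.

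## 1. Introduction

Description logics (DLs) provide the formal basis of ontology languages. To describe navigation in graph-structured data, they are often equipped with regular path expressions. The basic logic of this kind is $\mathcal{ALC}_{\mathsf{reg}}$, known in program verification as Propositional Dynamic Logic (PDL) [FL79]. Its decidability is robust. In particular, it survives the addition of inverse roles and number restrictions, as in the logic $\mathcal{ZIQ}$ [CEO09].

For over forty years it has been asked how far beyond the regular languages such logics can go. Allowing all context-free languages makes PDL undecidable [HPS83]. Allowing only $\{r^ns^n \mid n\in\mathbb N\}$ does not [KP83], and neither does allowing all visibly pushdown languages [LLS07]. These positive results interact badly with DL features. Göller [Göl08] proved undecidability for the two-way language $\{r^ns(r^-)^n\mid n\in\mathbb N\}$. Bednarczyk [Bed24] proved undecidability for visibly pushdown languages combined with the $\mathsf{Self}$ operator, with nominals, or with non-regular queries, and raised the question of functionality and counting.

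**Motivation and contribution.** Each of these negative results exploits the shape of particular languages. They leave room for the hope that some better-chosen non-regular language is compatible with an expressive DL. We show that, in the presence of inverses and counting, no language over role names is.

Section 5 proves that for *every* non-regular language $L$ over a finite set of role names, with complement $\overline L$, the following problems are $\Sigma^1_1$-hard:

1. concept satisfiability for $\mathcal{ALCIN}_{\mathsf{reg}}$ extended with $L$;
2. concept satisfiability for $\mathcal{ALCI}_{\mathsf{reg}}$ (converse PDL) extended with $L$ and $\overline L$;
3. non-entailment of unions of path queries using $L$ and $\overline L$, over $\mathcal{ALCI}_{\mathsf{reg}}$-TBoxes.

For regular $L$ all three are decidable, so regularity is the exact boundary. Section 6 shows that the hypotheses matter. The language $\{tr^ms^n\mid m\ge n\}$ gives a decidable extension of converse PDL. Together with its complement, it also gives a decidable extension of PDL with counting.

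The closest general results are due to Zetzsche, Kuske and Lohrey [ZKL17] and to Bojańczyk, Kelmendi, Stefański and Zetzsche [BKSZ20]. The former generate the arithmetical hierarchy from any non-regular language by Boolean operations and rational transductions. The latter prove that monadic second-order logic (MSO) over $\omega$-words becomes undecidable with any non-$\omega$-regular language that has a neutral letter. We take from [ZKL17] the idea of counting with Myhill–Nerode classes.

We have neither transductions nor a neutral letter, and this is the main difficulty. When a tuple of classes moves along an edge of a model, the label of the edge acts on *all* its members, and may merge them. Thus no class can be updated while the others are left alone. Section 3 isolates this weak form of computation. Section 4 shows that it nevertheless defines a successor function on an infinite set, whatever the non-regular language is.

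## 2. Preliminaries

**The logics.** Concepts of $\mathcal{ALCI}_{\mathsf{reg}}$ are built from concept names by Boolean connectives and restrictions $\exists K.C$. Here $K$ is a regular language over role names $r$, inverse roles $r^-$, and tests $A?$ of concept names. An element *$w$-reaches* another if a path labelled $w$ leads from the first to the second, and it *$K$-reaches* it if this holds for some $w\in K$. The concept $\exists K.C$ holds at the elements that $K$-reach an element of $C$, and $\forall K.C$ is its dual. For a word $u$ of role names, $u^-$ is the reversed word with all letters inverted.

The letter $\mathcal N$ adds concepts $(\le n\,r)$, true at elements with at most $n$ successors along $r$. Omitting $\mathcal I$ forbids inverse roles. Interpretations may be infinite.

For a logic $\mathcal{DL}$ and fixed languages $L_1,\dots,L_k$, the logic $\mathcal{DL}[L_1,\dots,L_k]$ additionally allows $\exists L_i.C$. The languages $L_i$ cannot be renamed, inverted or nested in regular expressions.

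A TBox is a finite set of inclusions $C\sqsubseteq D$. In all our logics, TBox satisfiability reduces to concept satisfiability, by asserting the inclusions at all reachable elements. In TBoxes we may test complex concepts, as these can be given names. A TBox *entails* a query if the query has a match in each of its models.

**Known results.** A *two-counter machine* has finitely many states, an initial state $q_0$, and transitions that increment, decrement or zero-test a counter. It may be nondeterministic. A run is *recurring* if it starts in $(q_0,0,0)$ and visits $q_0$ infinitely often. We use four facts.

- **(F1)** The existence of a recurring run is $\Sigma^1_1$-hard [AH94].
- **(F2)** Concept satisfiability for $\mathcal{ALCIN}_{\mathsf{reg}}$, with numbers in unary, is ExpTime-complete. Entailment of positive regular path queries over its TBoxes is decidable [FL79, CEO09].
- **(F3)** Satisfiability is decidable for $\mathcal{ALC}_{\mathsf{vpl}}$, the extension of $\mathcal{ALC}$ with all visibly pushdown languages over a fixed partition of roles into calls, returns and internal letters [LLS07].
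- **(F4)** The unfolding of the configuration graph of a pushdown automaton has a decidable MSO theory [MS85, CW98].

**Residuals.** Throughout Sections 2–5 we fix a finite set $\Sigma$ of role names and a non-regular $L\subseteq\Sigma^*$, and put $\overline L:=\Sigma^*\setminus L$. The *residual* of a word $w$ is
$$[w]:=\{u\in\Sigma^*\mid uw\in L\}.$$
The set $V$ of all residuals is infinite, by the Myhill–Nerode theorem for the mirror image of $L$. Words act on residuals by $uX:=\{v\mid vu\in X\}$, so that $u[w]=[uw]$. For a letter $c$ we put $V_c:=\{cX\mid X\in V\}$.

**Example 2.1.** Let $L=\{r^ns^n\mid n\in\mathbb N\}$. For $n\ge1$ the residuals $[rs^n]=\{r^{n-1}\}$ are pairwise distinct. The letter $s$ sends all of them to $\emptyset$.

## 3. Tools I: From lockstep rules to TBoxes

We start with a rule language in which all arguments of an atom carry the same *non-empty* prefix.

**Definition 3.1.** An *atom* has the form $P(ux_{i_1},\dots,ux_{i_n})$, briefly $P(u\bar x)$, where $P$ is a predicate of arity $n\ge0$ and $u\in\Sigma^+$. A *lockstep rule* has an atom as its head. Its body is a finite list of

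- atoms,
- *comparisons* $ux_i=ux_j$ or $ux_i\ne ux_j$ with $u\in\Sigma^+$, and
- *pins* $x_i=[w]$ with $w\in\Sigma^*$, at most one for each variable.

Different atoms and comparisons may use different words $u$. A *program* $\Pi$ is a finite set of rules over variables $x_1,\dots,x_k$, with a distinguished predicate $\mathit{Start}$ and a set of *accepting* predicates.

An *instance* of a rule assigns residuals to $x_1,\dots,x_k$ so that its comparisons and pins hold. This turns its atoms into *facts* $P(X_1,\dots,X_n)$. A *derivation* is a finite or infinite tree of instances. Each node has one child for each atom in its body, and the head fact of that child is the corresponding body fact. The head fact of the root is called *derivable*. A derivation is *recurrent* if the head predicate of its root is $\mathit{Start}$ and its rightmost branch contains infinitely many accepting head predicates.

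We represent residuals by paths. A *colour* is a pair $\kappa=(i,p)$ with $1\le i\le k$ and $p\in\{0,1\}$. It comes with two concept names, $R_\kappa$ and $B_\kappa$.

**Definition 3.2.** An interpretation is *faithful* if, for all colours $\kappa$ and all $w\in\Sigma^*$, an element that $w$-reaches an element of $R_\kappa$ belongs to $B_\kappa$ if and only if $w\in L$.

Faithfulness is the only way in which $L$ will enter the encoding. Put $\Sigma^-:=\{c^-\mid c\in\Sigma\}$ and
$$\mathrm{Same}_{\kappa,\kappa'}:=\forall(\Sigma^-)^*.(B_\kappa\leftrightarrow B_{\kappa'}),$$
and consider the axioms

- **(TPred)** $\top\sqsubseteq\exists c^-.\top$ for all $c\in\Sigma$.

**Lemma 3.3.** *In a faithful model of (TPred), put $\mathrm{val}_\kappa(\xi):=[w]$ whenever $\xi$ $w$-reaches an element of $R_\kappa$ for some $w\in\Sigma^*$. Then:*

*(a) the value does not depend on the choice of $w$;*

*(b) if $\mathrm{val}_\kappa(\xi)$ is defined and $\eta$ $u$-reaches $\xi$ for $u\in\Sigma^*$, then $\mathrm{val}_\kappa(\eta)=u\,\mathrm{val}_\kappa(\xi)$;*

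*(c) if $\mathrm{val}_\kappa(\xi)$ and $\mathrm{val}_{\kappa'}(\xi)$ are defined, they are equal if and only if $\xi$ satisfies $\mathrm{Same}_{\kappa,\kappa'}$.*

*Proof.* By (TPred), for every $u\in\Sigma^*$ some element $u$-reaches $\xi$. By faithfulness, any such element is in $B_\kappa$ exactly when $uw\in L$, that is, when $u\in[w]$. This gives (a) and (c). Item (b) is the identity $u[w]=[uw]$. ∎

For each rule $\rho$ and parity $p\in\{0,1\}$ we take a concept name $A_{\rho,p}$. Its elements, called *cores*, represent instances of $\rho$, with $x_i$ stored in colour $(i,p)$. A core communicates with a child through a *junction*:
$$\text{core of parity }p\ \xleftarrow{\quad u\quad}\ \text{junction}\ \xrightarrow{\quad u'\quad}\ \text{core of parity }1-p.$$
No directed path crosses this picture, which is why two parities will suffice.

Formally, for a body atom $\gamma=P(ux_{i_1},\dots,ux_{i_n})$ of $\rho$, let $\mathrm{Link}_{\rho,p,\gamma}$ be the union of the expressions
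$$u^-\cdot\big(\mathrm{Same}_{(i_1,p),(j_1,1-p)}\sqcap\dots\sqcap\mathrm{Same}_{(i_n,p),(j_n,1-p)}\big)?\cdot u'\cdot A_{\rho',1-p}?$$
over all rules $\rho'$ with a head of the form $P(u'x_{j_1},\dots,u'x_{j_n})$. Let $\mathrm{Last}$ be the union of all $A_{\rho,p}?\cdot\mathrm{Link}_{\rho,p,\gamma}$ in which $\gamma$ is the last body atom of $\rho$. Let $\mathrm{Init}$ and $\mathrm{Acc}$ be the disjunctions of those $A_{\rho,p}$ whose head predicate is, respectively, $\mathit{Start}$ and accepting. Take a fresh concept name $\mathrm{Main}$ and a role name $\mathit{aux}\notin\Sigma$.

The $\mathcal{ALCI}_{\mathsf{reg}}$-TBox $\mathcal T_\Pi$ consists of (TPred) and the following axioms, for all $\rho$ and $p$.

- **(TDisj)** The concept names $A_{\rho,p}$ are pairwise disjoint.
- **(TVal)** $A_{\rho,p}\sqsubseteq\exists\Sigma^*.R_{(i,p)}$ for all $i\le k$.
- **(TPin)** $A_{\rho,p}\sqsubseteq\exists w.R_{(i,p)}$ for each pin $x_i=[w]$ of $\rho$.
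- **(TComp)** $A_{\rho,p}\sqsubseteq\exists u^-.\mathrm{Same}_{(i,p),(j,p)}$ for each comparison $ux_i=ux_j$ of $\rho$, and likewise with $\neg\mathrm{Same}$ for $ux_i\ne ux_j$.
- **(TAtom)** $A_{\rho,p}\sqsubseteq\exists\,\mathrm{Link}_{\rho,p,\gamma}.\top$ for each body atom $\gamma$ of $\rho$.
- **(TInit)** $\top\sqsubseteq\exists\mathit{aux}.(\mathrm{Main}\sqcap\mathrm{Init})$.
- **(TRec)** $\mathrm{Main}\sqsubseteq\exists\,\mathrm{Last}^+.(\mathrm{Main}\sqcap\mathrm{Acc})$.

**Lemma 3.4.** *If $\mathcal T_\Pi$ has a faithful model, then $\Pi$ has a recurrent derivation.*

*Proof.* A core $\xi$ lies in a unique $A_{\rho,p}$. By (TVal), (TPin), (TComp) and Lemma 3.3, the assignment $x_i\mapsto\mathrm{val}_{(i,p)}(\xi)$ is an instance of $\rho$.

Suppose that $\xi$ $\mathrm{Link}_{\rho,p,\gamma}$-reaches $\xi'$ through a junction $\eta$. For every $l\le n$, Lemma 3.3 gives
$$u\,\mathrm{val}_{(i_l,p)}(\xi)=\mathrm{val}_{(i_l,p)}(\eta)=\mathrm{val}_{(j_l,1-p)}(\eta)=u'\,\mathrm{val}_{(j_l,1-p)}(\xi').$$
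So the head fact of $\xi'$ is the fact that $\gamma$ denotes at $\xi$.

By (TInit) and (TRec) there is an infinite sequence of cores, each $\mathrm{Last}$-reaching the next, which starts in $\mathrm{Init}$ and meets $\mathrm{Acc}$ infinitely often. Use it as the rightmost branch, and supply all other children recursively by (TAtom). ∎

For the converse we build a model of a special shape. Call an interpretation *thin* if

- every element has at most two $c$-successors for each $c\in\Sigma$,
- every element has at most one $\Sigma^*$-path into $R_\kappa$ for each $\kappa$, and
- each $B_\kappa$ is interpreted as $\exists L.R_\kappa$.

By the last two conditions, thin interpretations are faithful.

**Lemma 3.5.** *If $\Pi$ has a recurrent derivation, then $\mathcal T_\Pi$ has a thin model.*

*Proof.* Consider a node of the derivation, with rule $\rho$ and depth of parity $p$. Choose words $w_1,\dots,w_k$ whose residuals are the values of the variables, using the prescribed word for a pinned variable. Take a fresh copy of the prefix tree of these words, with edges directed away from the root. Put its root in $A_{\rho,p}$ and its node $w_i$ in $R_{(i,p)}$.

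For every edge of the derivation add a fresh junction, with fresh paths to the two roots. Label these paths by the prefix $u$ of the body atom and the prefix $u'$ of the child's head. Then give every element a fresh $c$-predecessor for each $c\in\Sigma$, and repeat this $\omega$ times. Interpret $B_\kappa$ as $\exists L.R_\kappa$, and $\mathrm{Main}$ as the set of cores on the rightmost branch. Let $\mathit{aux}$ lead from every element to the core of the root.

Only junctions can have two $c$-successors. A $\Sigma^*$-path that enters a prefix tree stays in it. As $u$ and $u'$ are non-empty, a junction reaches exactly two prefix trees, and these have opposite parities. Every other element outside the prefix trees has exactly one outgoing $\Sigma$-edge. Hence the interpretation is thin.

It satisfies (TPred), so Lemma 3.3 applies. The values at each core are those of its instance, so the required $\mathrm{Same}$ and $\neg\mathrm{Same}$ concepts hold. This gives (TComp), (TAtom) and (TRec). The remaining axioms hold by construction. ∎

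## 4. Tools II: Counting with residuals

Lockstep rules offer no direct way to say $y=cx$. We shall instead enumerate infinitely many residuals in an order that the rules can reconstruct from its own earlier part. It is convenient to describe this with procedures.

**Procedures.** A *procedure of sort* $c\in\Sigma$ has finitely many *registers*, which hold elements of $V_c$, and finitely many variables of finite range. Its inputs and outputs may be of both kinds. Registers other than inputs start with $[c]$.

The procedure is a deterministic flowchart. It may copy a register, load a constant $[cw]$, test two registers for equality, operate freely on its finite variables, return, or make a possibly recursive call. There are three kinds of calls, all of which pass finite data unchanged.

- **(Plain)** The callee has sort $c$. Registers are passed and returned unchanged.
- **(Push)** The callee has any sort $d$. A register argument $X$ is passed as $dX$. Only finite data are returned.
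- **(Pop)** The callee has any sort $d$. A register argument $X$ is passed as an *arbitrary* $Z\in V_d$ with $cZ=X$, and the execution aborts if there is none. A returned register $Y$ is received as $cY$.

A procedure *computes* an output on an input if *every* execution on that input returns this output.

**Lemma 4.1.** *From a finite set of procedures one can effectively construct lockstep rules with predicates $\langle f,\alpha,\beta\rangle$, where $f$ is a procedure and $\alpha,\beta$ are finite inputs and outputs, such that the following holds. If $f$ computes $(\beta,\bar Y)$ on $(\alpha,\bar X)$, then a fact $\langle f,\alpha,\beta'\rangle(\bar X,\bar Y')$ is derivable if and only if $(\beta',\bar Y')=(\beta,\bar Y)$.*

*Proof.* A *control point* $\lambda$ is a position in a flowchart together with values of the finite variables. We use predicates $\langle\lambda,\beta\rangle(\bar X,\bar Y)$, read as "from $\lambda$ with registers $\bar X$ the procedure may return $(\beta,\bar Y)$". In a procedure of sort $c$, we write the registers as $c\bar x$ and the output as $c\bar y$.

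A local step from $\lambda$ to $\lambda'$ becomes
$$\langle\lambda,\beta\rangle(c\bar x,c\bar y)\leftarrow\theta,\ \langle\lambda',\beta\rangle(c\bar x',c\bar y).$$
Here $\bar x'$ lists the updated registers, and $\theta$ is empty, a comparison, or a pin of a fresh variable. The entry rule, with head $\langle f,\alpha,\beta\rangle$, has the same shape and pins the registers that are not inputs. A return becomes a rule with an empty body, in which $\bar y$ lists the returned registers.

A call of $g$ with arguments $(\alpha,c\bar x_0)$ gives one rule of the displayed shape for each finite output $\beta'$ of $g$. Now $\lambda'$ records $\beta'$, the list $\bar x'$ contains fresh variables $\bar z$ for the results, and $\theta$ is
$$\langle g,\alpha,\beta'\rangle(c\bar x_0,c\bar z),\qquad\langle g,\alpha,\beta'\rangle(dc\bar x_0),\qquad\text{or}\qquad\langle g,\alpha,\beta'\rangle_c(c\bar x_0,c\bar z)$$
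for a plain, push or pop call, respectively. The last predicate has the single rule
$$\langle g,\alpha,\beta'\rangle_c(cd\bar x,cd\bar y)\leftarrow\langle g,\alpha,\beta'\rangle(d\bar x,d\bar y).$$

Every element of $V_c$ has the form $cX$, so instances of these rules describe exactly the steps of executions. By induction on length, a fact has a finite derivation if and only if some execution on its input returns its output.

Now take an infinite derivation and follow its leftmost infinite branch. All subtrees to the left of the branch are finite, so they describe completed calls with genuine results. The branch therefore describes an infinite execution on the input of the root. If $f$ computes an output on this input, no such execution exists, and the claim follows. ∎

**The tour.** As $V$ is infinite, we can enumerate $\Sigma$ as $a_1,\dots,a_m$ so that $\{[wa_1]\mid w\in\Sigma^*\}$ is infinite. We regard the words in $\Sigma^*a_1$ as *nodes* of a tree with root $a_1$, in which $dw$ is a child of $w$. The *sort* of a node is its first letter. Its *tag* is the sort of its parent, or $\bot$ for the root. An *event* is a pair $(w,i)$ of a node and a number $0\le i\le m$. It has the sort and tag of $w$.

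**Definition 4.2.** The *tour* is the sequence of events $e_0,e_1,\dots$ with $e_0=(a_1,0)$, defined as follows. A node $w$ is *visited at time* $n$ if $e_n=(w,0)$. A letter $d$ is *open* at a visited node $w$ if no node $v$ of the same sort visited earlier has $d[v]=d[w]$. The event after $(w,i)$ is:

- **(Descend)** $(a_{i+1}w,0)$, if $i<m$ and $a_{i+1}$ is open at $w$;
- **(Skip)** $(w,i+1)$, if $i<m$ and $a_{i+1}$ is not open at $w$;
- **(Ascend)** $(v,j)$, if $i=m$ and $w=a_jv$ is not the root.

The tour stops if it reaches $(a_1,m)$.

This is a depth-first traversal of a pruned tree, so no event occurs twice. From now on, "event" means an event of the tour.

For $Z\in V_c$, let $\mathrm{rep}_{c,d}(Z)$ be the earliest visited node $v$ of sort $c$ with $d[v]=dZ$, if there is one. Thus $d$ is open at a node $w$ of sort $c$ exactly when $\mathrm{rep}_{c,d}([w])=w$. In particular:

> **(Parent)** If $cv$ is visited and $v$ is a node of sort $b$, then $v=\mathrm{rep}_{b,c}(Z)$ for every $Z\in V_b$ with $cZ=[cv]$.

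The *code* of a node $w$ consists of $[w]$ and its tag. The code of an event $(w,i)$ also includes $i$. So a code of sort $c$ occupies one register of sort $c$ and some finite data.

**Lemma 4.3.** *The tour is infinite. Distinct visited nodes of the same sort have distinct codes, and hence so do distinct events of the same sort.*

*Proof.* Suppose that the tour stops. Let $w$ be a visited node of sort $c$, let $d\in\Sigma$, and put $v:=\mathrm{rep}_{c,d}([w])$. Then $d$ is open at $v$. The traversal is complete, so $dv$ was visited, and $[dv]=d[w]$. Hence the finitely many residuals of visited nodes include $[a_1]$ and are closed under all letters. This contradicts the choice of $a_1$.

Only the root has tag $\bot$. If visited nodes $cv$ and $cv'$ have the same tag $b\neq\bot$ and the same residual, then (Parent) with $Z=[v]$ gives $v=v'$. ∎

**Following the tour.** We identify nodes and events with their codes. For all $c,d,t\in\Sigma$ we design three procedures of sort $c$, with the following intended answers. In the last two, $e$ is an event of sort $c$.

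- $\mathsf{Rep}_{c,d}(Z)$ returns $\mathrm{rep}_{c,d}(Z)$.
- $\mathsf{Peek}_{c,t}(e)$ describes the first event $(v,i)$ of sort $t$ strictly after $e$. It returns the tag of $v$ if $i=0$, and the symbol $\mathsf{old}$ otherwise.
- $\mathsf{Next}_c(e)$ returns the first event of sort $c$ strictly after $e$.

The idea is as follows. The procedure $\mathsf{Peek}$ can walk along the tour, but it brings back only finite data. If it reports that the next node of sort $c$ comes from sort $b$, then $\mathsf{Next}$ steps back along the *previous* edge from sort $b$ to sort $c$. In sort $b$ it finds the following such edge, and it returns along that one.

We hard-wire finitely many constants: the first event of each sort, and the first event with each given sort and tag. If such an event does not exist, the constant is arbitrary. To *scan* sort $c$ is to start at its first event and apply $\mathsf{Next}_c$ repeatedly.

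*Procedure* $\mathsf{Rep}_{c,d}(Z)$. Scan sort $c$ until an event $(v,i)$ with $d[v]=dZ$ appears, and return $v$. The equation is checked by a push call to an equality test of sort $d$. Below, openness of $d$ at $w$ is always decided by checking $\mathsf{Rep}_{c,d}([w])=w$.

*Procedure* $\mathsf{Peek}_{c,t}(w,i)$, where $c=a_j$.

1. Suppose $i<m$ and $d:=a_{i+1}$ is open at $w$. If $d=t$, return $c$. Otherwise return $\mathsf{Peek}_{d,t}(dw,0)$, using a push call.
2. Suppose $i<m$ and $a_{i+1}$ is not open at $w$. If $c=t$, return $\mathsf{old}$. Otherwise return $\mathsf{Peek}_{c,t}(w,i+1)$.
3. Suppose $i=m$, and let $b$ be the tag of $w$. If $b=t$, return $\mathsf{old}$. Otherwise pass $[w]$ by a pop call to sort $b$. The callee receives some $Z$, sets $v:=\mathsf{Rep}_{b,c}(Z)$, and returns $\mathsf{Peek}_{b,t}(v,j)$. Return this answer.

*Procedure* $\mathsf{Next}_c(e)$, where $c=a_j$. First call $\mathsf{Peek}_{c,c}(e)$.

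1. Suppose the answer is $\mathsf{old}$. Call an event $(v,i)$ of sort $c$ *pending* if it occurs no later than $e$, $i<m$, and $(v,i+1)$ has not occurred by $e$. Find the last pending event $(v,i)$ by two nested scans that stop at $e$. Return $(v,i+1)$.
2. Suppose the answer is a letter $b$. Scan up to and including $e$ for the last event of the form $(w,0)$ with tag $b$. If there is none, return the hard-wired first event of sort $c$ and tag $b$. Otherwise pass $[w]$ by a pop call to sort $b$. The callee receives some $Z$ and sets $v:=\mathsf{Rep}_{b,c}(Z)$. Starting from $(v,j-1)$, it applies $\mathsf{Next}_b$ until it meets a later event $(v',j-1)$ such that $c$ is open at $v'$, and returns $[v']$. The caller receives $[cv']$ and returns the code $([cv'],b,0)$.

**Lemma 4.4.** *If an event $e$ of sort $c$ is followed by a later event of sort $c$, then $\mathsf{Next}_c$ computes the first such event on input $e$.*

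*Proof.* We show by induction on $n$, for all sorts at once, that $\mathsf{Next}$ computes its intended answer whenever that answer is among $e_0,\dots,e_n$. For $n=0$ there is nothing to prove. Assume the claim for $n$.

*Step 1.* Every scan is correct as long as it stays among $e_0,\dots,e_n$. Hence $\mathsf{Rep}$ computes its intended answer whenever that node is visited by time $n$. In particular, openness is decided correctly at all nodes visited by time $n$.

*Step 2.* We claim that $\mathsf{Peek}_{c,t}(e_l)$ is correct whenever the first later event of sort $t$ is $e_{l'}$ with $l'\le n+1$. We use induction on $l'-l$. Since $l\le n$, Step 1 shows that the three cases of the procedure are taken precisely for (Descend), (Skip) and (Ascend). In the third case $w$ is not the root, as the tour is infinite. The residual of the parent of $w$ is a possible $Z$, so the pop call does not abort. By (Parent) and Step 1, every possible $Z$ makes $v$ the parent of $w$. Thus the procedure answers correctly if $e_{l+1}$ has sort $t$, and otherwise continues with $e_{l+1}$.

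*Step 3.* Let the intended answer of $\mathsf{Next}_c(e)$ be $e_{n+1}$. By Steps 1 and 2, the call of $\mathsf{Peek}$ and all scans up to $e$ are correct.

Suppose first that $e_{n+1}=(v,i+1)$ with $i\ge0$. The event $(v,i)$ occurs earlier and has sort $c$, so it is pending. Assume that some later event $(v',i')$ is pending too. It lies strictly between $(v,i)$ and $(v,i+1)$, so $v'$ belongs to the subtree of $a_{i+1}v$. That subtree is completed before $(v,i+1)$. Hence $(v',i'+1)$ is an event of sort $c$ strictly between $e$ and $e_{n+1}$, a contradiction. So Case 1 returns $e_{n+1}$.

Suppose now that $e_{n+1}=(cv',0)$, where $v'$ has sort $b$. Call an event $(v,j-1)$ of sort $b$ a *departure* if $c$ is open at $v$. The events $(w,0)$ of sort $c$ and tag $b$ are exactly the immediate successors of departures. In particular, $e_n=(v',j-1)$ is a departure. If it is the first one, Case 2 returns the correct constant. Otherwise the scan finds $w=cv$, where $(v,j-1)$ is the preceding departure. The pop call does not abort, and by (Parent) the callee recovers $v$ from every possible $Z$. Its loop then runs through the events of sort $b$ up to the next departure, which is $e_n$. All calls in this loop are correct by the induction hypothesis and Step 1. So Case 2 returns $e_{n+1}$. ∎

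## 5. Negative results: Inverses meet counting or complement

With a successor function at hand, we can simulate counter machines.

**Lemma 5.1.** *From a two-counter machine $M$ one can compute a program $\Pi_M$ that has a recurrent derivation if and only if $M$ has a recurring run.*

*Proof.* By Lemma 4.3, some sort $c$ has infinitely many events, with pairwise distinct codes. Represent the numbers $0,1,2,\dots$ by these codes, in the order of the tour. By Lemma 4.4, $\mathsf{Next}_c$ computes the increment. A zero test is a comparison with a constant. A positive number is decremented by scanning up to it while remembering the previous event.

Hence for each transition $\delta$ there is a procedure $\mathsf{Step}_\delta$ of sort $c$ with the following behaviour. On the codes of two numbers it computes the codes of the updated numbers, or reports in its finite output that $\delta$ is blocked.

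Let $\Pi_M$ contain the rules given by Lemma 4.1 for all our procedures. For each transition $\delta$ from $q$ to $q'$, each finite input $\alpha$, and each finite output $\beta$ other than "blocked", add
$$\mathit{Run}_{q,\alpha}(cx_1,cx_2)\leftarrow\langle\mathsf{Step}_\delta,\alpha,\beta\rangle(cx_1,cx_2,cx_3,cx_4),\ \mathit{Run}_{q',\beta}(cx_3,cx_4).$$
Let $(cw,0)$ be the first event of sort $c$, and let $\alpha_0$ consist of two copies of the finite part of its code. Add the following rule, whose nullary head carries the prefix $c$:
$$\mathit{Start}\leftarrow x_1=[w],\ \mathit{Run}_{q_0,\alpha_0}(cx_1,cx_1).$$
The accepting predicates are the $\mathit{Run}_{q_0,\alpha}$.

By Lemma 4.1 and induction along the branch, the $\mathit{Run}$-facts on the rightmost branch of any derivation of $\mathit{Start}$ encode an infinite run of $M$ from $(q_0,0,0)$. Conversely, every such run arises from a derivation. The derivation is recurrent exactly when the run is recurring.

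The construction uses only a finite amount of information about $L$: the order of the letters, the hard-wired constants, and $c$. So it is computable from $M$ even if $L$ is not recursive. ∎

It remains to enforce faithfulness. Each of three ways of doing so gives one part of the main theorem.

**Theorem 5.2.** *Let $L$ be a non-regular language over a finite set $\Sigma$ of role names, and let $\overline L=\Sigma^*\setminus L$. The following problems are $\Sigma^1_1$-hard, and they are $\Sigma^1_1$-complete if $L$ is recursive.*

1. *Concept satisfiability for $\mathcal{ALCIN}_{\mathsf{reg}}[L]$, even if number restrictions use only the numbers $1$ and $2$.*
2. *Concept satisfiability for $\mathcal{ALCI}_{\mathsf{reg}}[L,\overline L]$.*
3. *Non-entailment, over $\mathcal{ALCI}_{\mathsf{reg}}$-TBoxes, of unions of queries $A(x)\wedge K(x,y)\wedge A'(y)$, where $A,A'$ are concept names and $K\in\{L,\overline L\}$.*

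*Proof.* By Lemmas 3.4, 3.5 and 5.1, the following are equivalent: $M$ has a recurring run; $\mathcal T_{\Pi_M}$ has a faithful model; $\mathcal T_{\Pi_M}$ has a thin model. By (F1), it suffices in each case to express a condition that holds in all thin interpretations and implies faithfulness.

(1) Put $D_\kappa:=\exists\Sigma^*.R_\kappa$. For all colours $\kappa$, all $c\in\Sigma$ and all $d\in\Sigma\setminus\{c\}$, add
$$B_\kappa\equiv\exists L.R_\kappa,\qquad R_\kappa\sqsubseteq\forall c.\neg D_\kappa,\qquad\exists c.D_\kappa\sqcap\exists d.D_\kappa\sqsubseteq\bot,$$
$$\top\sqsubseteq(\le1\,c)\sqcup\big((\le2\,c)\sqcap\exists c.\neg D_\kappa\big).$$
Thin interpretations satisfy these axioms. In any model of them, an element has at most one $\Sigma$-edge into $D_\kappa$, and none if it lies in $R_\kappa$. So it has at most one $\Sigma^*$-path into $R_\kappa$, and the first axiom yields faithfulness.

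(2) The axioms $\exists L.R_\kappa\sqsubseteq B_\kappa$ and $\exists\overline L.R_\kappa\sqsubseteq\neg B_\kappa$ express faithfulness exactly.

(3) Add fresh concept names with axioms $B'_\kappa\equiv\neg B_\kappa$. A model is then faithful if and only if it has no match of
$$\bigvee_\kappa\big(B'_\kappa(x)\wedge L(x,y)\wedge R_\kappa(y)\big)\vee\big(B_\kappa(x)\wedge\overline L(x,y)\wedge R_\kappa(y)\big).$$

For the upper bounds, any model or countermodel has a countable substructure that is also one, obtained by closing an element under witnesses. If $L$ is recursive, being a model or countermodel on a subset of $\mathbb N$ is an arithmetical condition on the extensions of the roles and subconcepts. ∎

Together with (F2), this gives the announced dichotomy.

**Corollary 5.3.** *For any language $L$ over a finite set of role names, each of the three problems in Theorem 5.2 is decidable if and only if $L$ is regular. The two satisfiability problems are ExpTime-complete (with numbers in unary) for regular $L$, and $\Sigma^1_1$-hard otherwise.*

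In particular, no non-regular language over role names can be added to $\mathcal{ZIQ}$ without losing decidability. Likewise, a complement-closed class of such languages keeps converse PDL decidable only if all its members are regular.

## 6. Positive results: No ingredient can be dropped

Let $\Sigma=\{t,r,s\}$, and consider the non-regular language
$$L_0:=\{tr^ms^n\mid m\ge n\ge0\}.$$
We first show that inverses are needed, even when both counting and complement are present.

**Theorem 6.1.** *Concept satisfiability for $\mathcal{ALCN}_{\mathsf{reg}}[L_0,\overline{L_0}]$ is decidable.*

*Proof.* Let $\Gamma\supseteq\Sigma$ be a finite set containing the roles of the input concept. If the concept is satisfiable, unravelling a countable model gives a countable tree model with one role on each edge. Embed this model in the tree $(\Gamma\cup\{\#\})^*$ by placing the $i$-th $c$-successor of $x$ at $x\#^ic$. Given the domain, the roles and regular path expressions are MSO-definable.

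Let $P$ be the set of words that have a suffix in $L_0$ after erasing $\#$. A deterministic real-time pushdown automaton recognises $P$, by pushing a new bottom marker on every $t$. So the tree with the predicate $P$ has a decidable MSO theory, by (F4).

Now $x$ $L_0$-reaches $y$ exactly when $x$ $t(r+s)^*$-reaches $y$ and $y\in P$. As paths are unique, $\overline{L_0}$-reachability is $\Sigma^*$-reachability without $L_0$-reachability. Hence the existence of a model is expressible by an MSO sentence. ∎

We next show that inverses alone do not suffice. By naming subconcepts and automaton states, satisfiability in $\mathcal{ALCI}_{\mathsf{reg}}[L_0]$ reduces to satisfiability of a concept name $A_0$ with respect to a TBox $\mathcal T$ with axioms of four forms. Below, $A$ and $B$ are concept names.

- **(N1)** $\top\sqsubseteq C$, for a Boolean combination $C$ of concept names.
- **(N2)** $A\sqsubseteq\forall\sigma.B$, for a role or inverse role $\sigma$.
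- **(N3)** $A\sqsubseteq\exists K.B$, where $K$ is $L_0$ or is given by a finite automaton.
- **(N4)** $A\sqsubseteq\forall L_0.B$.

Let $\mathcal I$ be a model of $\mathcal T$. The *type* of an element records its concept names, and those axioms (N3) that have at this element a witness path whose first role step is $r^-$. Let $\tau$ be the number of conceivable types, let $q\ge1$ bound the number of states of the automata in (N3), and put $N:=(\tau+1)\tau q$.

For an axiom $\varphi=(A\sqsubseteq\forall L_0.B)$, the *load* $\ell_\varphi(\xi)\in\mathbb N\cup\{\pm\infty\}$ is the supremum of all $k$ such that an element of $A$ $tr^k$-reaches $\xi$. We compare load vectors $\ell(\xi)$ componentwise, which is a well-founded order. An $r$-edge from $\eta$ to $\xi$ gives $\ell(\eta)+1\le\ell(\xi)$.

For $k\in\mathbb N\cup\{\infty\}$, put $K_k:=\{r^ms^n\mid n\le m+k\}$ and $S_k:=\{s^n\mid n\le k\}$. A *two-way tree* is a rooted tree in which each edge carries one role and points either up or down.

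**Lemma 6.2.** *If $A_0$ is non-empty in $\mathcal I$, then there is a two-way tree model $\mathcal J$ of $\mathcal T$ with root in $A_0$, and a map $h\colon\mathcal J\to\mathcal I$, such that for every axiom $\varphi=(A\sqsubseteq\forall L_0.B)$:*

*(a) if $\ell_\varphi(h(x))\ge k\ge0$, then $x$ satisfies $\forall K_k.B$;*

*(b) if an element of $A$ $tr^j$-reaches $x$ along an upward path, then $\ell_\varphi(h(x))\ge j$, and $\ell_\varphi(h(x))=\infty$ when $j>N$.*

*Proof.* Map the root to an element of $A_0$. Every node $x$ receives the concept names of $h(x)$. For every node $x$ and every axiom (N3) that applies to it, we attach below $x$ a fresh copy of a witness path from $\mathcal I$, and let $h$ send copies to originals.

The path is chosen as follows. If $h(x)$ has no witness starting with $r^-$, take any of its witnesses. Otherwise choose an element $\xi_x$ of minimal load among those with the type of $h(x)$ and load at most $\ell(h(x))$. Take a witness for $\xi_x$ that starts with $r^-$.

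Before copying, shorten the path. Suppose two positions entered within one block of consecutive $r^-$-steps have the same type and the same automaton state. Then jump directly to the later position instead of the earlier one. After repeating this, each block has at most $\tau q$ steps.

Every edge of $\mathcal J$ joins the same types as some edge of $\mathcal I$ with the same role, so (N1)–(N3) hold. The map $h$ preserves all edges other than $r$-edges. Every $r$-edge from $x$ to $y$ satisfies $\ell(h(x))+1\le\ell(h(y))$, since both the use of $\xi_x$ and the shortening preserve this inequality.

For (a), consider an $r^ms^n$-path from $x$ with $n\le m+k$. After the $r$-steps it reaches a node $y$ with $\ell_\varphi(h(y))\ge n$. Its $s$-steps are preserved by $h$, so the image of its end is $L_0$-reachable from $A$ and lies in $B$. This proves (a). The case $k=0$ gives (N4).

The first part of (b) follows from the edge inequality. For the second, suppose that $\ell_\varphi(h(x))$ is finite. Read the $r$-edges of the path downwards from $x$, as $j$ steps along $r^-$. All nodes on this stretch have $\varphi$-load in $\mathbb N$. Let $y$ be a node at which the stretch enters a path attached at $y$. That path starts with $r^-$, so it was taken from $\xi_y$. All later nodes of the stretch therefore have load strictly below $\ell(\xi_y)$. By minimality, none of them has the type of $h(y)$. So there are at most $\tau$ such nodes $y$, and they cut the stretch into at most $\tau+1$ pieces of length at most $\tau q$. Hence $j\le N$. ∎

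The lemma bounds what has to be remembered on the way up. This lets us eliminate inverses, in the manner of De Giacomo [DG96].

**Theorem 6.3.** *Concept satisfiability for $\mathcal{ALCI}_{\mathsf{reg}}[L_0]$ is decidable.*

*Proof.* Obtain $\mathcal T'$ from $\mathcal T$ by replacing each inverse role $c^-$ with a fresh role name $\hat c$, and set $\hat{\hat c}:=c$. For each resulting axiom $A\sqsubseteq\forall\sigma.B$ of form (N2), add $\exists\hat\sigma.A\sqsubseteq B$.

For each axiom $A\sqsubseteq\forall L_0.B$, take fresh concept names $U_k,W_k$ for $k\in\{0,\dots,N,\infty\}$. With the conventions $N+1=\infty$ and $\infty\pm1=\infty$, add the propagation axioms
$$\exists\hat t.A\sqsubseteq U_0,\qquad\exists\hat r.U_k\sqsubseteq U_{k+1},\qquad U_k\sqsubseteq W_k,\qquad\exists\hat s.W_k\sqsubseteq W_{k-1}\quad(k\ge1),$$
as well as $U_k\sqsubseteq\forall K_k.B$ and $W_k\sqsubseteq\forall S_k.B$.

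All languages in $\mathcal T'$ are visibly pushdown when $r$ is a call, $s$ is a return, and all other letters are internal. By (F3), it suffices to show that $A_0$ is satisfiable with respect to $\mathcal T$ if and only if it is satisfiable with respect to $\mathcal T'$.

Given a model of $\mathcal T$, take $\mathcal J$ from Lemma 6.2 and turn each upward $c$-edge into a downward $\hat c$-edge. Interpret the $U_k$ and $W_k$ as the least sets satisfying the propagation axioms. By Lemma 6.2(b), the elements of $U_k$ have load at least $k$. By Lemma 6.2(a), they satisfy $\forall K_k.B$ in $\mathcal J$. An element of $W_k$ is $s^j$-reachable in $\mathcal J$ from an element of $U_{k+j}$ for some $j$, so it satisfies $\forall S_k.B$. The witnesses for (N3) were attached downwards, and the other axioms are inherited from $\mathcal J$. So we have a model of $\mathcal T'$.

Conversely, unravel a model of $\mathcal T'$ from an element of $A_0$, and turn each $\hat c$-edge into an upward $c$-edge. Then (N1)–(N3) hold. A directed path in a two-way tree first goes up and then goes down. Consider an $L_0$-path from an element of $A$.

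- If its upward part is empty, the axiom $A\sqsubseteq\forall L_0.B$ of $\mathcal T'$ applies.
- If that part is $tr^j$, its top lies in some $U_k$ with $k\ge j$, and the rest of the label is in $K_k$.
- If that part is $tr^ms^j$ with $j\ge1$, its top lies in some $W_k$ with $k\ge m-j$, and the rest of the label is in $S_k$.

In each case the path ends in $B$, so (N4) holds. ∎

## 7. Conclusions

For languages over role names, regularity is the exact limit of decidability for PDL with converse and counting. The same limit applies to converse PDL, and to path queries over its TBoxes, when a language comes with its complement. The proof rests on a depth-first tour of the residuals that lockstep rules can reconstruct. We close with some open problems.

- Does unqualified functionality suffice in Theorem 5.2(1)? Our proof uses $(\le2\,c)$ at junctions. Qualified functionality does suffice, since $\top\sqsubseteq(\le1\,c.D_\kappa)$ can replace our counting axiom.
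- For which single languages $L$ is $\mathcal{ALCI}_{\mathsf{reg}}[L]$ decidable? By Theorem 6.3, some non-regular ones are among them.
- Does Corollary 5.3 hold over finite models? The models in Lemma 3.5 are infinite.
- Where is the boundary for languages that themselves contain tests or inverse roles?

## References

- [AH94] R. Alur and T. A. Henzinger. A really temporal logic. *J. ACM* 41(1), 1994.
- [Bed24] B. Bednarczyk. Exploring non-regular extensions of propositional dynamic logic with description-logics features. *Log. Methods Comput. Sci.* 20(2), 2024.
- [BKSZ20] M. Bojańczyk, E. Kelmendi, R. Stefański and G. Zetzsche. Extensions of ω-regular languages. *LICS*, 2020.
- [CEO09] D. Calvanese, T. Eiter and M. Ortiz. Regular path queries in expressive description logics with nominals. *IJCAI*, 2009.
- [CW98] B. Courcelle and I. Walukiewicz. Monadic second-order logic, graph coverings and unfoldings of transition systems. *Ann. Pure Appl. Logic* 92(1), 1998.
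- [DG96] G. De Giacomo. Eliminating "converse" from converse PDL. *J. Logic Lang. Inf.* 5(2), 1996.
- [FL79] M. J. Fischer and R. E. Ladner. Propositional dynamic logic of regular programs. *J. Comput. Syst. Sci.* 18(2), 1979.
- [Göl08] S. Göller. *Computational Complexity of Propositional Dynamic Logics.* PhD thesis, Universität Leipzig, 2008.
- [HPS83] D. Harel, A. Pnueli and J. Stavi. Propositional dynamic logic of nonregular programs. *J. Comput. Syst. Sci.* 26(2), 1983.
- [KP83] T. Koren and A. Pnueli. There exist decidable context-free propositional dynamic logics. *Logics of Programs*, 1983.
- [LLS07] C. Löding, C. Lutz and O. Serre. Propositional dynamic logic with recursive programs. *J. Log. Algebr. Program.* 73, 2007.
- [MS85] D. E. Muller and P. E. Schupp. The theory of ends, pushdown automata, and second-order logic. *Theor. Comput. Sci.* 37, 1985.
- [ZKL17] G. Zetzsche, D. Kuske and M. Lohrey. On Boolean closed full trios and rational Kripke frames. *Theory Comput. Syst.* 60(3), 2017.
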